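# Optimal estimation of extreme quantiles of a mark under general random truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heavy-tailed mark, such as the size of a claim, is recorded only when another variable, such as its reporting delay, escapes an independent random truncation. The mark may depend on this variable in any way, and the truncation may be multivariate or two-sided. We consider every identifiable mechanism satisfying an integrability condition, which is automatic for univariate one-sided truncation. We find the minimax rates for tail probabilities and, over a second-order Pareto class, for the tail index and extreme quantiles. The latter rates are attained by an estimator that needs the second-order constants but neither of the distributions involved in the truncation. Gaussian limits hold under additional moment and regularity conditions. The proofs rest on a uniform approximation of the maximum likelihood weights, for which the integrability condition is necessary and sufficient.

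**AMS Subject Classifications:** 62G32, 62G05, 62G20, 62C20, 62N02.

**Keywords:** Random truncation, tail index, extreme quantile, minimax rate, nonparametric maximum likelihood, matrix scaling.

## 1 Introduction

The largest values in a population are often the hardest to record. An insurer knows only the claims that have already been reported, and expensive claims may be reported late. An astronomical catalogue contains only the objects that pass detection limits in several bands. In both cases one wants a quantile beyond the range of a sample in which the tail is distorted to an unknown degree.

For complete heavy-tailed data, one estimates the tail index and extrapolates; see Weissman [24] and de Haan and Ferreira [10]. The best rates over second-order classes go back to Hall and Welsh [11]; see also Carpentier and Kim [3].

Gardes and Stupfler [6] began the study of extremes when a variable $Y$ is recorded only if it does not exceed an independent variable $T$. They assume that $Y$ and $T$ have tail indices $\gamma_F\le\gamma_G$, so that enough of the tail remains visible. Worms and Worms [26] and Benchaira *et al.* [1] developed product-limit versions of the Hill estimator for $\gamma_F<\gamma_G$. In these works, the variable of interest is the truncated scalar itself. This excludes a problem suggested by the applications listed in [6]: an insurer is threatened by the *size* of a claim, whereas what is truncated is its *delay*. It also excludes truncation in several coordinates, where there is no product-limit formula. Multivariate extremes under censoring have been treated by Bladt [2], but under censoring no unit disappears from the sample.

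The nonparametric maximum likelihood estimator is available beyond the scalar case of Lynden-Bell [19], Woodroofe [25] and Stute and Wang [22]. See Gill *et al.* [7] for biased sampling, van der Laan [17] for bivariate truncation, and Efron and Petrosian [5] and de Uña-Álvarez and Van Keilegom [23] for double truncation. The limit theorems in this literature concern distribution functions or fixed integrals on the scale $n^{-1/2}$. They do not control the few large weights that determine a tail estimate. Even the existence of the estimator can fail (Xiao and Hudgens [27]).

This paper determines how accurately the extremes of an arbitrarily dependent mark can be estimated, for any known observation rule, under an identifiability condition **(I)** and an integrability condition **(H)**. The main result is Theorem 4. Over a second-order class with exponent $r$, the minimax rate for the tail index is $\tau_n^r$, where $\tau_n$ solves an explicit equation involving only the distribution of the probability of being recorded. The rate for a log-quantile of order $\beta_n\le\tau_n/2$ is $\tau_n^r\log(\tau_n/\beta_n)$. One estimator, tuned only to the second-order class, attains these rates for every such mechanism. Knowing the mechanism would not improve them.

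In particular, suppose that the delay and the truncation time have tails of the order of Pareto tails, and put $\kappa=\gamma_F/\gamma_G$. The optimal rate for the tail index of the claim size is then
$$
n^{-r/(1+\kappa+2r)}\ \text{ if }\kappa<1,\qquad \Big(\frac{\log n}{n}\Big)^{r/(2+2r)}\ \text{ if }\kappa=1,\qquad n^{-r/\{(1+\kappa)(1+r)\}}\ \text{ if }\kappa>1 .
$$
Thus the boundary $\gamma_F=\gamma_G$ of [6] is a phase transition of this estimation problem.

Several tools have antecedents elsewhere. The likelihood equations form a matrix scaling problem. Scaling under a spectral gap is studied by Kwok *et al.* [16], and empirical scalings for bounded costs by González-Sanz and Hundrieser [9]. Condition **(H)** appears in the work of Harchaoui *et al.* [12] on Schrödinger bridges. We use a finite-rank approximation as in Koltchinskii and Giné [15], and a symmetrization in the spirit of Giné and Zinn [8]. Our rates involve a modulus in the sense of Donoho and Liu [4]. The effect of small selection probabilities on the estimation of a mean is analyzed by Khan and Tamer [14] and Ma *et al.* [20], and Lemma 4 is an analogue of the duality used in [20].

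Section 2 introduces the model and the estimators. Section 3 states the results and Section 4 applies them to three sampling schemes. The proofs are in Section 5, and those of the preliminary results are in the Appendix.

## 2 Framework

Let $Y$ and $T$ take values in standard Borel spaces, with unknown distributions $F$ and $G$. Let $Z>0$ be a mark such that $(Y,Z)$ is independent of $T$. We write $Q$ for the conditional distribution of $Z$ given $Y$, and $P$ for the distribution of $(Y,Z)$. The mark may be a function of $Y$.

Given $(Y,T,Z)$, the unit is recorded with probability $K(Y,T)$, where $K$ is a known measurable function. Otherwise it leaves no trace. The setting of [6] is $K(y,t)=\mathbb I_{\{y\le t\}}$ and $Z=Y$. Define
$$
a(y)=\int K(y,t)\,G(dt),\qquad b(t)=\int K(y,t)\,F(dy),\qquad p=\int a\,dF>0 .
$$
We condition on the number $n$ of recorded units. Indexed variables $(Y_i,T_i,Z_i)$, $1\le i\le n$, always denote these independent and identically distributed units. Unindexed variables refer to the population before truncation. Our first assumption is:

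**(I)** We have $a>0$ $F$-a.e. and $b>0$ $G$-a.e. If $\mathbb I_B(Y_1)=\mathbb I_{B'}(T_1)$ almost surely, then $F(B)\in\{0,1\}$.

This is necessary to identify $(F,G)$. For instance, if its last part fails, multiplying $F$ on $B$ and dividing $G$ on $B'$ by the same constant, then normalizing, does not change the law of $(Y_1,T_1)$.

The distributions of $Y_1$ and $T_1$ are $F^*=aF/p$ and $G^*=bG/p$. The density of $(Y_1,T_1)$ with respect to $F^*\otimes G^*$ is
$$
\xi(y,t)=\frac{pK(y,t)}{a(y)b(t)} .
$$
Our second assumption says that $\xi\in L^2(F^*\otimes G^*)$:

**(H)** $\displaystyle\iint\frac{K^2(y,t)}{a(y)b(t)}\,F(dy)\,G(dt)<\infty$.

It requires no smoothness. It also allows $\int dF/a$ to be infinite, as the following result shows.

**Proposition 1.** *Assume that $a$ and $b$ are positive almost everywhere. Then **(H)** holds if $a\vee b$ is bounded away from zero on $\{K>0\}$, or if $\int dF/a$ and $\int dG/b$ are finite. Both **(I)** and **(H)** hold for $K(y,t)=\mathbb I_{\{y\le t\}}$ in each of the following cases:*

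- *$Y$ and $T$ are real-valued;*
- *$Y$ and $T$ take values in $\mathbb R^d$, ordered componentwise, and $\mathbb P(T\ge t_0)=1$ and $\mathbb P(Y\le t_0)>0$ for some $t_0$.*

The maximum likelihood weights $(\widehat f,\widehat g)$ maximize
$$
\mathcal L_n(f,g)=\Big(\sum_{j,k}f_jK(Y_j,T_k)g_k\Big)^{-n}\prod_{i=1}^nf_ig_i
$$
over pairs of probability vectors with positive entries. We use uniform weights if there is no unique maximizer. The weights do not involve the marks. We estimate $P$ and the quantile $q(\alpha)=\inf\{z:\mathbb P(Z>z)\le\alpha\}$ by
$$
\widehat P_n=\sum_{i=1}^n\widehat f_i\,\delta_{(Y_i,Z_i)},\qquad \widehat q_n(\alpha)=\inf\Big\{z:\sum_{i=1}^n\widehat f_i\,\mathbb I_{\{Z_i>z\}}\le\alpha\Big\}.
$$

To extrapolate, fix $A,r,\Gamma>0$. Let $\mathcal Q$ be the class of all $Q$ for which the following second-order condition holds:

**(C)** The distribution function of $Z$ is continuous, and there are $c>0$ and $\gamma\in(0,\Gamma]$ such that
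$$
\Big|\log\frac{q(\alpha)}{c\,\alpha^{-\gamma}}\Big|\le A\alpha^r\quad\text{for all }\alpha\in(0,1/2].
$$

This restricts only the marginal distribution of $Z$, whose tail index is $\gamma$.

Given a level $\alpha_n\to0$, simple estimators in the style of Pickands [21] and Weissman [24] are
$$
\widehat\gamma_n=\frac1{\log2}\log\frac{\widehat q_n(\alpha_n/2)}{\widehat q_n(\alpha_n)},\qquad \widehat q_n^{\,W}(\beta)=\widehat q_n(\alpha_n)\Big(\frac{\alpha_n}{\beta}\Big)^{\widehat\gamma_n}. \tag{1}
$$
The best level depends on how much of the population is almost never recorded, which the sample need not reveal. We therefore introduce a second pair of estimators. Take the largest $J\in\{3,\dots,n\}$ for which the inequalities
$$
\big|\log\widehat q_n(2^{-j})-\ell-j\gamma\log2\big|\le2A\,2^{-jr},\qquad 2\le j\le J, \tag{2}
$$
have a solution $(\ell,\gamma)\in\mathbb R^2$. There is always one for $J=3$. Let $(\check\ell_n,\check\gamma_n)$ be the lexicographically smallest solution for this largest $J$, and put
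$$
\check q_n(\beta)=\exp(\check\ell_n)\,\beta^{-\check\gamma_n}.
$$
This is Lepski's principle [18] with the roles of bias and noise exchanged; see Jain *et al.* [13] for a related device. It uses only the data, $K$, $A$ and $r$.

## 3 Main results

Throughout, $(F,G,K)$ is fixed, and constants may depend on it. If $a$ and $b$ were known, one would use weights proportional to $1/a(Y_i)$ and $1/b(T_i)$. To compare these with the likelihood weights, let $u$ and $v$ be the vectors
$$
\big(\log\{\widehat f_i\,a(Y_i)\}\big)_{i\le n}\quad\text{and}\quad\big(\log\{\widehat g_i\,b(T_i)\}\big)_{i\le n},
$$
each centered at the mean of its coordinates.

**Theorem 1.** *Assume that **(I)** holds. Then **(H)** holds if and only if $\mathcal L_n$ has a unique maximizer with probability tending to one and*
$$
\sum_{i=1}^n(u_i^2+v_i^2)=O_{\mathbb P}(1).
$$
*In that case, for every $m_n=o(n)$,*
$$
\max_{|S|\le m_n}\sum_{i\in S}u_i^2\xrightarrow{\mathbb P}0\qquad\text{and}\qquad\max_{i\le n}\Big|\frac{n\widehat f_i\,a(Y_i)}{p}-1\Big|\xrightarrow{\mathbb P}0 .
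$$

Note that the first sum is not divided by $n$. All the weights, including the largest, are simultaneously consistent in relative terms.

We now quantify what truncation can hide. Let $a_*(s)=\inf\{x:\mathbb P(a(Y)\le x)\ge s\}$ be the quantile function of $a(Y)$. For $\alpha\in(0,1]$, set
$$
\omega_n(\alpha)=\sup\Big\{\int_0^\alpha g(s)\,ds\ :\ 0\le g\le1,\ \ n\int_0^\alpha a_*(s)g^2(s)\,ds\le p\Big\}. \tag{3}
$$

We say that an estimator of $\theta_n=\theta_n(Q)$ *attains the minimax rate $\varepsilon_n$* over a class when two properties hold. First, its error is $O_{\mathbb P}(\varepsilon_n)$ uniformly over the class. Second, for some $c_0>0$,
$$
\liminf_{n\to\infty}\ \inf_{\widetilde\theta_n}\ \sup_Q\ \mathbb P\big(|\widetilde\theta_n-\theta_n|\ge c_0\varepsilon_n\big)\ge\frac14 .
$$
The infimum runs over all estimators, including those that use $F$ and $G$.

**Theorem 2.** *Assume that **(I)** and **(H)** hold. For any $\alpha_n\in(0,1]$ and any measurable sets $B_n$,*
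$$
\widehat P_n(B_n)-P(B_n)=O_{\mathbb P}(\omega_n(\alpha_n))
$$
*uniformly over all $Q$ such that $P(B_n)\le\alpha_n$. If $B_n=\{(y,z):z>z_n\}$ with $z_n>0$, this is the minimax rate over that class.*

For Gaussian limits, put $w(\alpha)=\mathbb E[a(Y)^{-1}\mathbb I_{\{Z>q(\alpha)\}}]$ and introduce the condition:

**(R)** We have $\mathbb E[1/a(Y)]<\infty$, the function $w$ is regularly varying at $0$, and for some $\delta\in(0,1]$,
$$
\mathbb E\big[a(Y)^{-1-\delta}\mid Z>q(\alpha)\big]=O\big(\{w(\alpha)/\alpha\}^{1+\delta}\big)\quad\text{as }\alpha\to0 .
$$

By Karamata's theorem, **(R)** holds in the model of [6] when $\gamma_F<\gamma_G$. Define
$$
\sigma_n^2=\frac{p\,w(\alpha_n)}{n\alpha_n^2},\qquad\widehat\sigma_n^2=\frac1{\alpha_n^2}\sum_{i=1}^n\widehat f_i^{\,2}\,\mathbb I_{\{Z_i>\widehat q_n(\alpha_n)\}} .
$$

**Theorem 3.** *Assume that **(I)**, **(H)**, **(C)** and **(R)** hold. Suppose that $\alpha_n$, $\sigma_n$, $\alpha_n^r/\sigma_n$ and $\beta_n/\alpha_n$ tend to $0$. Then $\widehat\sigma_n/\sigma_n\to1$ in probability, and each of*
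$$
\frac{1}{\widehat\gamma_n\widehat\sigma_n}\log\frac{\widehat q_n(\alpha_n)}{q(\alpha_n)},\qquad\frac{\log2}{\widehat\gamma_n\widehat\sigma_n}(\widehat\gamma_n-\gamma),\qquad\frac{\log2}{\widehat\gamma_n\widehat\sigma_n\log(\alpha_n/\beta_n)}\log\frac{\widehat q_n^{\,W}(\beta_n)}{q(\beta_n)}
$$
*converges in distribution to $\mathcal N(0,1)$.*

The resulting confidence intervals have the same form for every observation rule.

Our main result needs neither **(R)** nor any regularity of $a_*$. By Lemma 4 below, there is a unique $\tau_n\in(0,1]$ such that
$$
\omega_n(\tau_n)=\tau_n^{1+r}, \tag{4}
$$
and $\tau_n\to0$.

**Theorem 4.** *Assume that **(I)** and **(H)** hold. Over the class $\mathcal Q$:*

1. *$\check\gamma_n$ attains the minimax rate for $\gamma$, which is $\tau_n^r$;*
2. *for every sequence $0<\beta_n\le\tau_n/2$, $\log\check q_n(\beta_n)$ attains the minimax rate for $\log q(\beta_n)$, which is $\tau_n^r\log(\tau_n/\beta_n)$.*

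In particular, such a quantile can be estimated with vanishing relative error, uniformly over $\mathcal Q$, if and only if $\tau_n^r\log(\tau_n/\beta_n)\to0$.

In the next statement, $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity.

**Corollary 1.** *Assume that **(I)** and **(H)** hold and that $a_*(s)\asymp s^\kappa$ on $(0,1)$ for some $\kappa\ge0$. Then Theorem 4 holds with*
$$
\tau_n\asymp\begin{cases}n^{-1/(1+\kappa+2r)}&\text{if }\kappa<1,\\ (n^{-1}\log n)^{1/(2+2r)}&\text{if }\kappa=1,\\ n^{-1/\{(1+\kappa)(1+r)\}}&\text{if }\kappa>1.\end{cases}
$$

The lower bounds use the freedom in the dependence between $Z$ and $Y$. They are not claimed for the smaller model in which $Z$ is known to equal $Y$. We do not address adaptation to $(A,r)$, or mechanisms for which **(H)** fails.

## 4 Examples

**Claims reported with delay.** Let $Y$ be the delay, $T$ the time available for reporting and $Z$ the amount. Suppose that $b>0$ almost everywhere and that, as $y\to\infty$,
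$$
\mathbb P(Y>y)\asymp y^{-1/\gamma_F},\qquad\mathbb P(T\ge y)\asymp y^{-1/\gamma_G}.
$$
Proposition 1 applies and $a_*(s)\asymp s^{\gamma_F/\gamma_G}$. Corollary 1 gives the rates announced in the Introduction.

When $\kappa<1$, the error comes from the fluctuations of many recorded claims. When $\kappa>1$, it comes from the fraction $n^{-1/(1+\kappa)}$ of claims with the longest delays, of which only $O_{\mathbb P}(1)$ are recorded. For $r=1$ and $\kappa=3$, the optimal rate is $n^{-1/8}$, whereas the formula for $\kappa<1$ would suggest $n^{-1/6}$.

**Componentwise truncation.** Consider the second case of Proposition 1. Suppose that $T$ has independent coordinates, and that the $j$th coordinates of $Y$ and $T$ have tails as above, with ratio of indices $\kappa_j$. The copula of $Y$ is arbitrary.

Here $a(y)=\prod_ja_j(y^{(j)})$, where $a_j(x)=\mathbb P(T^{(j)}\ge x)$. With $\kappa=\sum_j\kappa_j$,
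$$
\mathbb P(a(Y)\le x)\le\sum_j\mathbb P\big(a_j(Y^{(j)})\le x^{\kappa_j/\kappa}\big)=O(x^{1/\kappa}).
$$
So $a_*(s)$ is at least a multiple of $s^\kappa$, and enlarging $a_*$ can only decrease $\tau_n$. The tail index of any loss satisfying **(C)**, for instance a sum or a maximum of coordinates, is therefore estimated at least at the rate given by Corollary 1.

**Double truncation.** Let $T=(T',T'')$ and $K=\mathbb I_{\{T'\le Y\le T''\}}$. Under **(I)**, Theorems 1, 2 and 4 apply whenever the $F$-mass of the windows is bounded away from zero. The probability $a(y)$ may tend to zero arbitrarily fast.

## 5 Proofs

### 5.1 Preliminary results

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Let $\mathbf 1$ be the vector of ones and $\mathbf J=\mathbf 1\mathbf 1^\top/n$. The first result is deterministic and controls a matrix scaling coordinate by coordinate.

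**Lemma 1.** *Let $M$ be a nonnegative $n\times n$ matrix such that $N=M-\mathbf J$ satisfies $\|N\|\le s<1$. Let $\rho_i$ and $\rho'_j$ be the norms of the rows and columns of $N$, and put*
$$
L=\frac{2(\|N\mathbf 1\|\vee\|N^\top\mathbf 1\|)}{1-s},\qquad h_i=|(N\mathbf 1)_i|+L\rho_i,\qquad h'_j=|(N^\top\mathbf 1)_j|+L\rho'_j .
$$
*Suppose that all $h_i$ and $h'_j$ are at most $(1-s)/4$. Then there are positive vectors $x,z$ with mean $1$, and $\lambda>0$, such that $(x_iM_{ij}z_j/\lambda)$ is doubly stochastic and*
$$
|x_i-1|\le2\Big(h_i+\frac L{\sqrt n}\Big),\qquad|z_j-1|\le2\Big(h'_j+\frac L{\sqrt n}\Big),\qquad|\lambda-1|\le\max_ih_i .
$$

From now on, $M_{ij}=\xi(Y_i,T_j)/n$. The second result links scaling to likelihood.

**Lemma 2.** *Let $x,z,\lambda$ be positive. If $S=(x_iM_{ij}z_j/\lambda)$ is doubly stochastic and $\|S-\mathbf J\|<1$, then $\mathcal L_n$ has a unique maximizer, given by $\widehat f_i\propto x_i/a(Y_i)$ and $\widehat g_j\propto z_j/b(T_j)$.*

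Call a sequence of random vectors $x\in\mathbb R^n$ *diffuse* if $\|x\|=O_{\mathbb P}(1)$ and $\max_{|S|\le m_n}\sum_{i\in S}x_i^2\to0$ in probability for every $m_n=o(n)$. This property is preserved by addition, multiplication by $O_{\mathbb P}(1)$ scalars and coordinatewise domination. It implies that $\max_i|x_i|\to0$ in probability.

Lemma 3 provides the hypotheses of Lemma 1.

**Lemma 3.** *Assume that **(I)** and **(H)** hold. There is $s<1$ such that $\mathbb P(\|N\|\le s)\to1$, and the vectors $N\mathbf 1$, $N^\top\mathbf 1$, $\rho$ and $\rho'$ are diffuse.*

Lemma 4 relates the modulus (3) to the ideal weights. Write
$$
W_i=\frac p{n\,a(Y_i)},\qquad\widetilde P_n(B)=\sum_{i=1}^nW_i\,\mathbb I_B(Y_i,Z_i),\qquad V_n^2(B)=\sum_{i=1}^nW_i^2\,\mathbb I_B(Y_i,Z_i).
$$

**Lemma 4.** *Assume that $a>0$ $F$-a.e.*

1. *The function $\omega_n$ is nondecreasing and $\omega_n(\alpha)/\alpha$ is nonincreasing. Equation (4) has a unique solution, and $p/n\le\tau_n\to0$.*
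2. *For every $Q$ and every $B$ with $P(B)\le\alpha$,*
$$
\mathbb E|\widetilde P_n(B)-P(B)|\le3\omega_n(\alpha),\qquad\mathbb EV_n(B)\le2\omega_n(\alpha).
$$

The last result is used for the lower bounds. By independent randomization at the atoms of $a(Y)$, choose $U$ uniform on $(0,1)$ such that $a(Y)=a_*(U)$ and $(Y,U)$ is independent of $T$.

**Lemma 5.** *Under hypothesis $k\in\{0,1\}$, let $Z$ be drawn, given $(Y,T,U)$, from a distribution $Q_k(\cdot\mid U)$. Let $\chi(s)$ be the chi-square divergence of $Q_1(\cdot\mid s)$ from $Q_0(\cdot\mid s)$. If $n\int_0^1a_*\chi\le p/2$, then for all real $\theta_0,\theta_1$ and every estimator $\widetilde\theta$,*
$$
\max_{k=0,1}\mathbb P_k\big(|\widetilde\theta-\theta_k|\ge|\theta_1-\theta_0|/2\big)\ge\frac14 .
$$

### 5.2 Proofs of the main results

**Proof of Proposition 1.** If $a\vee b\ge\delta$ almost everywhere on $\{K>0\}$, then $K^2/(ab)\le\delta^{-1}(K/a+K/b)$, which has integral $2/\delta$. The second criterion follows from $K\le1$.

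In both remaining cases there is a point $c$ such that $\mathbb P(Y\le c)>0$, $\mathbb P(T\ge c)>0$, and almost every pair $y\le t$ satisfies $y\le c$ or $t\ge c$. In $\mathbb R^d$ take $c=t_0$. In $\mathbb R$ take a suitable rational number if $\mathbb P(Y<T)>0$, and a common atom otherwise. Then $a\vee b\ge\mathbb P(Y\le c)\wedge\mathbb P(T\ge c)$ almost everywhere on $\{K>0\}$, so **(H)** holds.

Suppose that $\mathbb I_B(y)=\mathbb I_{B'}(t)$ for almost every $y\le t$. On $\{y\le c\}\times\{t\ge c\}$, both indicators equal the same constant almost everywhere. Since $a>0$, almost every other $y$ lies below a set of points $t\ge c$ of positive measure. Hence $\mathbb I_B$ is constant almost everywhere, which is **(I)**. ∎

**Proof of Theorem 1.** Assume **(H)**. By Lemma 3, $L=O_{\mathbb P}(1)$ and the vectors $h,h'$ are diffuse. Lemma 1 therefore applies with probability tending to one. It shows that $x-\mathbf 1$ and $z-\mathbf 1$ are diffuse and that $\lambda\to1$ in probability. Since $\|M\|\le2$ on this event, the scaled matrix $S$ satisfies $\|S-M\|\to0$ in probability. Lemma 2 gives existence and uniqueness.

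Define $\eta_i=n\widehat f_ia(Y_i)/\sum_k\widehat f_ka(Y_k)-1$. Then
$$
\widehat f_i=\frac{(1+\eta_i)W_i}{D_n},\qquad D_n=\sum_{i=1}^n(1+\eta_i)W_i. \tag{5}
$$
With probability tending to one, $\eta=x-\mathbf 1$, so $\eta$ is diffuse. The law of large numbers gives $\sum_iW_i\to1$. Hence $D_n\to1$ and $\max_i|\widehat f_i/W_i-1|\to0$ in probability. When $\max_i|\eta_i|\le1/2$, we have $|u_i|\le2|\eta_i|+2\|\eta\|/\sqrt n$. Thus $u$ is diffuse, and so is $v$ by the same argument.

We turn to the converse. At a maximizer, the likelihood equations say that a multiple $S$ of $(\widehat f_iK(Y_i,T_j)\widehat g_j)$ is doubly stochastic. Thus, for some random $\lambda>0$,
$$
M_{ij}=\lambda e^{-u_i}S_{ij}e^{-v_j}.
$$
Let $R=M\mathbf 1$. Since $S\mathbf 1=\mathbf 1$ and $\|S\|\le1$, the bounds $\|u\|,\|v\|\le C$ imply
$$
\|R/\lambda-\mathbf 1\|\le2Ce^{2C}\qquad\text{and}\qquad\lambda\le e^{2C}R_1 .
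$$
The off-diagonal part of $R_1$ has mean at most $1$, and $M_{11}\to0$. Therefore $\lambda=O_{\mathbb P}(1)$ and $\|R-\lambda\mathbf 1\|=O_{\mathbb P}(1)$. With $m=\lfloor n/4\rfloor$, it follows that the vector $(R_{2k-1}-R_{2k})_{k\le m}$ has norm $O_{\mathbb P}(1)$.

Replace the units with index $j>2m$ by independent copies, marked with a prime, and subtract the two versions of this vector. We obtain $\|n^{-1}\sum_{j>2m}\Delta_j\|=O_{\mathbb P}(1)$, where $\Delta_j\in\mathbb R^m$ has coordinates
$$
\Delta_{jk}=\xi(Y_{2k-1},T_j)-\xi(Y_{2k},T_j)-\xi(Y_{2k-1},T'_j)+\xi(Y_{2k},T'_j).
$$
Exchanging $T_j$ and $T'_j$ changes the sign of $\Delta_j$. We may therefore insert independent random signs without changing the law of the sum.

Given the $\Delta_j$, the squared norm of the signed sum has mean $\sum_j\|\Delta_j\|^2$, and its second moment is at most three times the square of this mean. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. Consequently
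$$
n^{-2}\sum_{j,k}\Delta_{jk}^2=O_{\mathbb P}(1).
$$
Let $\Delta$ have the common law of the $\Delta_{jk}$. For each $C$, Chebyshev's inequality gives
$$
n^{-2}\sum_{j,k}(\Delta_{jk}^2\wedge C)\xrightarrow{\mathbb P}\frac18\,\mathbb E(\Delta^2\wedge C).
$$
Hence $\mathbb E\Delta^2<\infty$. Finally, $\mathbb E[\Delta_{jk}\mid Y_{2k-1},T_j]=\xi(Y_{2k-1},T_j)-1$, and Jensen's inequality yields **(H)**. ∎

**Proof of Theorem 2.** By (5), for every $B$,
$$
D_n\{\widehat P_n(B)-P(B)\}=\widetilde P_n(B)-P(B)+\sum_i\eta_iW_i\,\mathbb I_B(Y_i,Z_i)-(D_n-1)P(B). \tag{6}
$$
Let $E_n=\{\|\eta\|\le C,\ D_n\ge1/2\}$. The probability of this event does not depend on $Q$, and its lower limit tends to $1$ as $C\to\infty$.

On $E_n$, the sum in (6) is at most $CV_n(B)$ in absolute value. Likewise $|D_n-1|\le|\widetilde P_n(\Omega)-1|+CV_n(\Omega)$, where $\Omega$ is the whole space. Lemma 4 and the inequality $\alpha\omega_n(1)\le\omega_n(\alpha)$ give
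$$
\mathbb E\big[|\widehat P_n(B)-P(B)|\,\mathbb I_{E_n}\big]\le4(3+2C)\,\omega_n(\alpha)\quad\text{whenever }P(B)\le\alpha. \tag{7}
$$
Markov's inequality proves the upper bound.

For the lower bound, choose $g$ feasible in (3) at level $\alpha_n$, with $\int g=\omega_n(\alpha_n)/2$. Let $Z$ take the values $z_n/2$ and $2z_n$, with
$$
\mathbb P_k(Z=2z_n\mid U=s)=\Big(\frac12+\frac{k\,g(s)}4\Big)\mathbb I_{\{s\le\alpha_n\}},\qquad k=0,1 .
$$
Both hypotheses satisfy $P(B_n)\le\alpha_n$, and the two values of $P(B_n)$ differ by $\omega_n(\alpha_n)/8$. We have $\chi=g^2/4$ on $(0,\alpha_n)$ and $\chi=0$ elsewhere, so Lemma 5 applies. ∎

**Proof of Theorem 3.** Let $s_n/\alpha_n$ tend to a positive constant. Put $B_n=\{z>q(s_n)\}$ and $X_i=W_i\,\mathbb I_{B_n}(Y_i,Z_i)$. By **(R)**,
$$
\sum_i\mathbb EX_i^2=\frac{p\,w(s_n)}n\asymp(\alpha_n\sigma_n)^2
$$
and
$$
\sum_i\mathbb EX_i^{2+\delta}=\Big(\frac pn\Big)^{1+\delta}\mathbb E\big[a(Y)^{-1-\delta}\,\mathbb I_{\{Z>q(s_n)\}}\big]=O\big((\alpha_n\sigma_n)^{2+\delta}\sigma_n^\delta\big). \tag{8}
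$$
Since $w(\alpha)\ge\alpha$, we have $n\sigma_n^2\to\infty$. Thus $\sum_i(\mathbb EX_i)^2=s_n^2/n=o(\alpha_n^2\sigma_n^2)$.

The von Bahr–Esseen inequality bounds the absolute moment of order $1+\delta/2$ of a sum of independent centered variables by twice the sum of their absolute moments of that order. Applying it to the centered $X_i^2$ and using (8), we get
$$
\frac{V_n^2(B_n)}{p\,w(s_n)/n}\xrightarrow{\mathbb P}1. \tag{9}
$$

The number of recorded units in $B_n$ has mean at most $ns_n/p$. It is thus at most $n\sqrt{s_n}=o(n)$ with probability tending to one. As $\eta$ is diffuse, the Cauchy–Schwarz inequality shows that the sum in (6) is $o_{\mathbb P}(V_n(B_n))$. Moreover, $\mathbb E[1/a(Y)]<\infty$ implies that $\widetilde P_n(\Omega)-1$ and $V_n(\Omega)$, and hence $D_n-1$, are $O_{\mathbb P}(n^{-1/2})$. Therefore
$$
\widehat P_n(B_n)-s_n=\widetilde P_n(B_n)-s_n+o_{\mathbb P}(\alpha_n\sigma_n).
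$$

Now take $s_n\sim\alpha_n$ and $s_n'\sim\alpha_n/2$, with corresponding sets $B_n$ and $B'_n$. Lyapunov's theorem and (8) give
$$
\frac1{\alpha_n\sigma_n}\big(\widehat P_n(B_n)-s_n,\ \widehat P_n(B'_n)-s'_n\big)\xrightarrow{d}(\Xi_1,\Xi_2). \tag{10}
$$
The limit is centered Gaussian, with $\operatorname{Var}\Xi_1=1$ and
$$
\operatorname{Var}\Xi_2=\operatorname{Cov}(\Xi_1,\Xi_2)=\lim_{\alpha\to0}w(\alpha/2)/w(\alpha).
$$

For fixed $x$, condition **(C)** and $\alpha_n^r=o(\sigma_n)$ imply
$$
\log q(\alpha_n(1-\sigma_nx))=\log q(\alpha_n)+\gamma\sigma_nx+o(\sigma_n).
$$
By monotonicity,
$$
s_n:=\mathbb P\big(Z>q(\alpha_n)e^{\gamma\sigma_nx}\big)=\alpha_n\{1-\sigma_nx+o(\sigma_n)\}.
$$
For this $s_n$, the event $\{\widehat q_n(\alpha_n)\le q(\alpha_n)e^{\gamma\sigma_nx}\}$ coincides almost surely with $\{\widehat P_n(B_n)-s_n\le\alpha_n-s_n\}$. Arguing in the same way at level $\alpha_n/2$, we deduce from (10) that
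$$
\frac1{\gamma\sigma_n}\Big(\log\frac{\widehat q_n(\alpha_n)}{q(\alpha_n)},\ \log\frac{\widehat q_n(\alpha_n/2)}{q(\alpha_n/2)}\Big)\xrightarrow{d}(\Xi_1,2\Xi_2).
$$
Since $\operatorname{Var}(2\Xi_2-\Xi_1)=1$, the first two limits follow, with $\gamma\sigma_n$ in place of $\widehat\gamma_n\widehat\sigma_n$. So does the third, because (1) and **(C)** give
$$
\log\frac{\widehat q_n^{\,W}(\beta_n)}{q(\beta_n)}=\log\frac{\widehat q_n(\alpha_n)}{q(\alpha_n)}+(\widehat\gamma_n-\gamma)\log\frac{\alpha_n}{\beta_n}+O(\alpha_n^r).
$$

Finally, for each $\varepsilon\in(0,1)$, $\widehat q_n(\alpha_n)$ lies between $q((1+\varepsilon)\alpha_n)$ and $q((1-\varepsilon)\alpha_n)$ with probability tending to one. Apply (9) at these two levels, use $\max_i|\widehat f_i/W_i-1|\to0$ and the regular variation of $w$, and let $\varepsilon\to0$. This shows that $\widehat\sigma_n/\sigma_n\to1$ in probability. As $\widehat\gamma_n$ is consistent, the result follows. ∎

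**Proof of Theorem 4.** *Upper bounds.* Fix $\theta\in(0,1/2]$ such that $(1+\theta)^r\le3/2$ and $2\Gamma\theta\le A$. For $j\ge2$, put
$$
s_j=2^{-j},\qquad\delta_j=\theta s_j^r,\qquad B_j^\pm=\{z>q((1\pm\delta_j)s_j)\}.
$$
By continuity, $P(B_j^\pm)=(1\pm\delta_j)s_j\le2s_j$. Call $j$ *good* if $|\widehat P_n(B_j^\pm)-P(B_j^\pm)|<\delta_js_j$ for both signs. For a good $j$,
$$
q((1+\delta_j)s_j)\le\widehat q_n(s_j)\le q((1-\delta_j)s_j).
$$
Condition **(C)** then gives
$$
-\Gamma\delta_j-\tfrac32As_j^r\le\log\frac{\widehat q_n(s_j)}{c\,s_j^{-\gamma}}\le2\Gamma\delta_j+As_j^r .
$$
So the true pair $(\log c,\gamma)$ satisfies the $j$th inequality in (2).

Fix $\Lambda\ge1$, and let $j_n$ be the largest $j$ such that $s_j\ge\Lambda\tau_n$. By Lemma 4, $3\le j_n\le n$ for large $n$. The same lemma and (4) give $\omega_n(2s_j)\le2s_j\tau_n^r$ for $2\le j\le j_n$. Hence, by (7) and Markov's inequality,
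$$
\mathbb P\big(E_n\cap\{\text{some }2\le j\le j_n\text{ is not good}\}\big)\le\frac{16(3+2C)}\theta\sum_{j=2}^{j_n}\frac{\tau_n^r}{s_j^r}\le\frac{16(3+2C)}{\theta(1-2^{-r})}\,\Lambda^{-r}.
$$
Choose first $C$ and then $\Lambda$ large. For large $n$, all these indices are then good with probability as close to one as desired, uniformly over $\mathcal Q$.

On that event, the system (2) is solvable for $J=j_n$. Both $(\log c,\gamma)$ and $(\check\ell_n,\check\gamma_n)$ therefore satisfy its inequalities at $j_n-1$ and $j_n$. The function
$$
\log s\longmapsto\log\frac{\check q_n(s)}{c\,s^{-\gamma}}
$$
is affine with slope $\gamma-\check\gamma_n$. Its absolute value is at most $4A(4\Lambda\tau_n)^r$ at $s_{j_n}$ and at $2s_{j_n}$. Thus
$$
|\check\gamma_n-\gamma|\le\frac{8A(4\Lambda)^r}{\log2}\,\tau_n^r .
$$
Simultaneously for all $\beta\le\tau_n/2$, we obtain
$$
\Big|\log\frac{\check q_n(\beta)}{q(\beta)}\Big|\le4A(4\Lambda\tau_n)^r+|\check\gamma_n-\gamma|\log\frac{2\Lambda\tau_n}\beta+A\beta^r\le C'\tau_n^r\log\frac{\tau_n}\beta,
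$$
where $C'$ depends only on $A$, $r$ and $\Lambda$.

*Lower bounds.* Write $\tau=\tau_n$ and set
$$
\vartheta=\frac14\wedge\frac{Ar}\Gamma,\qquad\varepsilon=\vartheta\tau^r,\qquad\gamma_0=\frac\Gamma2,\qquad\gamma_1=\frac{\gamma_0}{1-\varepsilon}.
$$
Then $\gamma_1\le\Gamma$ and $\Gamma\varepsilon/2\le\gamma_1-\gamma_0\le\Gamma\varepsilon$. Choose $g_0$ feasible in (3) at level $\tau$, with $\int g_0=\omega_n(\tau)/2$, and put $g=2\vartheta g_0$. By (4),
$$
0\le g\le1,\qquad\frac1\tau\int_0^\tau g=\varepsilon,\qquad n\int_0^\tau a_*g^2\le\frac p4 . \tag{11}
$$
The function $\psi(x)=\{(1-\varepsilon)x^{-\varepsilon}-1\}/\varepsilon$ on $(0,1)$ satisfies
$$
\psi\ge-1,\qquad\int_0^1\psi=0,\qquad\int_0^1\psi^2=\frac1{1-2\varepsilon}\le2 .
$$

Under hypothesis $k\in\{0,1\}$, let $Z=U^{-\gamma_0}$ if $U>\tau$. If $U\le\tau$, let $Z=(\tau X)^{-\gamma_0}$, where $X$ has conditional density $1+k\,g(U)\psi(x)$ on $(0,1)$. We have $\chi\le2g^2$ on $(0,\tau)$ and $\chi=0$ elsewhere, so Lemma 5 applies by (11).

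Under hypothesis $0$, the quantile function of $Z$ is $q_0(\alpha)=\alpha^{-\gamma_0}$. Under hypothesis $1$, the density of $X$ given $U\le\tau$ is $1+\varepsilon\psi(x)=(1-\varepsilon)x^{-\varepsilon}$. Therefore, with $c_1=\tau^{\gamma_1-\gamma_0}$,
$$
q_1(\alpha)=c_1\alpha^{-\gamma_1}\ \text{ for }\alpha\le\tau,\qquad q_1(\alpha)=\alpha^{-\gamma_0}\ \text{ for }\alpha>\tau .
$$
For $\alpha>\tau$, the inequality $\log x\le x^r/r$ gives
$$
0\le\log\frac{q_1(\alpha)}{c_1\alpha^{-\gamma_1}}=(\gamma_1-\gamma_0)\log\frac\alpha\tau\le\frac{\Gamma\vartheta}r\,\alpha^r\le A\alpha^r .
$$
Both hypotheses thus belong to $\mathcal Q$. Their tail indices differ by at least $\Gamma\vartheta\tau^r/2$, and their log-quantiles of order $\beta_n$ differ by $(\gamma_1-\gamma_0)\log(\tau/\beta_n)$. Lemma 5 gives both lower bounds. ∎

**Proof of Corollary 1.** Let $\alpha$ be the sequence on the right-hand side of the statement. Note that $\alpha n^{1/(1+\kappa)}$ grows at least like a positive power of $n$. For $0\le s_0<\alpha$, the Cauchy–Schwarz inequality yields
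$$
\omega_n(\alpha)\le s_0+\Big(\frac pn\int_{s_0}^\alpha\frac{ds}{a_*(s)}\Big)^{1/2}. \tag{12}
$$
Take $s_0=0$ if $\kappa<1$, and $s_0=n^{-1/(1+\kappa)}$ otherwise. In the three cases, the right-hand side has order
$$
(\alpha^{1-\kappa}/n)^{1/2},\qquad(n^{-1}\log n)^{1/2},\qquad n^{-1/(1+\kappa)} .
$$
Matching lower bounds follow by taking $g$ in (3) to be a small constant multiple of, respectively,
$$
(n\alpha^{1+\kappa})^{-1/2},\qquad\frac{\mathbb I_{\{s>n^{-1/2}\}}}{s\sqrt{n\log n}},\qquad\mathbb I_{\{s\le n^{-1/(1+\kappa)}\}} .
$$
In each case $\omega_n(\alpha)/\alpha\asymp\alpha^r$. Since $\omega_n(s)/s$ is nonincreasing, $\tau_n^r$ lies between $\alpha^r$ and $\omega_n(\alpha)/\alpha$. Hence $\tau_n\asymp\alpha$. ∎

## Appendix - Proofs of preliminary results

**Proof of Lemma 1.** Let $\delta=(1-s)/4$. Let $\mathcal C$ be the compact convex set of vectors $z$ with mean $1$ and $\|z-\mathbf 1\|\le L$. For $z\in\mathcal C$ we have $Mz=\mathbf 1+d$, where $d=N\mathbf 1+N(z-\mathbf 1)$. Moreover,
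$$
|d_i|\le h_i\le\delta,\qquad\|d\|\le\frac{1-s}2L+sL=(1-2\delta)L .
$$
Put $y_i=1/(1+d_i)$, let $\bar y$ be the mean of the $y_i$, and define $\Phi(z)=y/\bar y$. This vector is positive and has mean $1$. We have $\bar y\ge1/(1+\delta)$ and $|y_i-1|\le|d_i|/(1-\delta)$. Since centering does not increase the norm,
$$
\|\Phi(z)-\mathbf 1\|\le\frac{1+\delta}{1-\delta}(1-2\delta)L\le L .
$$
Similarly,
$$
|\Phi(z)_i-1|\le\frac{1+\delta}{1-\delta}\Big(|d_i|+\frac{\|d\|}{\sqrt n}\Big)\le2\Big(h_i+\frac L{\sqrt n}\Big).
$$

Define $\Phi'$ in the same way from $M^\top$. By Brouwer's theorem, the continuous map $(x,z)\mapsto(\Phi(z),\Phi'(x))$ has a fixed point in $\mathcal C^2$. At that point, $(x_iM_{ij}z_j)$ has constant row sums $\lambda=1/\bar y$ and constant column sums. Summing all entries shows that the two constants agree. Finally, $\lambda$ is the harmonic mean of the $1+d_i$, so $|\lambda-1|\le\max_ih_i$. ∎

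**Proof of Lemma 2.** The likelihood is unchanged when $f$ or $g$ is multiplied by a constant. We may thus write $f_i=e^{\phi_i}x_i/a(Y_i)$ and $g_j=e^{\psi_j}z_j/b(T_j)$, with centered vectors $\phi$ and $\psi$. The log-likelihood, minus its value at $\phi=\psi=0$, is
$$
-n\log\Big(\frac1n\sum_{i,j}S_{ij}e^{\phi_i+\psi_j}\Big).
$$
Since $\sum_{i,j}S_{ij}(\phi_i+\psi_j)=0$, Jensen's inequality shows that this is nonpositive. Equality forces $\phi_i+\psi_j=0$ whenever $S_{ij}>0$. In that case $\phi=-(S-\mathbf J)\psi$ and $\psi=-(S-\mathbf J)^\top\phi$. As $\|S-\mathbf J\|<1$, we get $\phi=\psi=0$. ∎

**Proof of Lemma 3.** The kernel $\xi-1$ is square-integrable and integrates to zero in each variable. It has a singular value decomposition
$$
\xi(y,t)-1=\sum_ks_k\phi_k(y)\psi_k(t),\qquad s_1\ge s_2\ge\dots>0,\qquad\sum_ks_k^2<\infty,
$$
where $(\phi_k)$ and $(\psi_k)$ are centered and orthonormal in $L^2(F^*)$ and $L^2(G^*)$. If the sum is empty, then $N=0$ almost surely and there is nothing to prove.

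Otherwise $s_1=\mathbb E[\phi_1(Y_1)\psi_1(T_1)]\le1$. Equality would give $\phi_1(Y_1)=\psi_1(T_1)$ almost surely, and a level set of the nonconstant function $\phi_1$ would contradict **(I)**. Thus $s_1<1$.

Let $\zeta_m$ be the remainder after $m$ terms, and put $\varepsilon_m^2=\sum_{k>m}s_k^2$. With $\boldsymbol\phi_k=(\phi_k(Y_i)/\sqrt n)_i$ and $\boldsymbol\psi_k=(\psi_k(T_j)/\sqrt n)_j$, write
$$
N=N_m+R_m,\qquad N_m=\sum_{k\le m}s_k\boldsymbol\phi_k\boldsymbol\psi_k^\top,\qquad(R_m)_{ij}=\frac{\zeta_m(Y_i,T_j)}n .
$$

We first treat $N_m$. If $|S|\le m_n$, then for every $C$,
$$
\frac1n\sum_{i\in S}\phi_k^2(Y_i)\le\frac{C^2m_n}n+\frac1n\sum_{i=1}^n\phi_k^2(Y_i)\,\mathbb I_{\{|\phi_k(Y_i)|>C\}} .
$$
By the law of large numbers, $\boldsymbol\phi_k$ is diffuse, and so is $\boldsymbol\psi_k$. The central limit theorem gives $\boldsymbol\psi_k^\top\mathbf 1=O_{\mathbb P}(1)$. Hence $N_m\mathbf 1$ and the vector of row norms of $N_m$ are diffuse. The Gram matrices of $(\boldsymbol\phi_k)_{k\le m}$ and $(\boldsymbol\psi_k)_{k\le m}$ tend to the identity, so $\|N_m\|\to s_1$ in probability.

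Consider next the diagonal of $R_m$. By the Cauchy–Schwarz inequality and **(H)**,
$$
\mathbb E|\zeta_m(Y_1,T_1)|=\iint|\zeta_m|\,\xi\,dF^*dG^*<\infty .
$$
Therefore
$$
\sum_i(R_m)_{ii}^2\le\frac{\max_i|\zeta_m(Y_i,T_i)|}n\cdot\frac1n\sum_i|\zeta_m(Y_i,T_i)|\xrightarrow{\mathbb P}0 .
$$

Let $R_m^\circ$ be the off-diagonal part of $R_m$. Given $Y_i$, the variables $\zeta_m(Y_i,T_j)$, $j\ne i$, are independent and centered. Hence
$$
\mathbb E\sum_{i,j}(R_m^\circ)_{ij}^2\le\varepsilon_m^2,\qquad\mathbb E\|R_m^\circ\mathbf 1\|^2\le\varepsilon_m^2 .
$$
Thus $\|R_m\mathbf 1\|$ and the Frobenius norm of $R_m$ vanish in probability when first $n\to\infty$ and then $m\to\infty$. The Frobenius norm bounds the operator norm and equals the norm of the vector of row norms.

It follows that $\mathbb P(\|N\|\le s)\to1$ for every $s\in(s_1,1)$, and that $N\mathbf 1$ and $\rho$ are diffuse. The same argument applies to the transpose. ∎

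**Proof of Lemma 4.** Extending $g$ by zero shows that $\omega_n$ is nondecreasing. If $g$ is feasible at level $\alpha$ and $\alpha'<\alpha$, then $s\mapsto g(s\alpha/\alpha')$ is feasible at level $\alpha'$, because $a_*$ is nondecreasing. Hence $\omega_n(\alpha)/\alpha$ is nonincreasing. These two properties imply that $\omega_n$ is continuous.

Since $a_*\le1$, we have $\omega_n(\alpha)=\alpha$ for $\alpha\le p/n$. The function $\omega_n(\alpha)/\alpha-\alpha^r$ is continuous, strictly decreasing, nonnegative at $p/n$ and nonpositive at $1$. This gives the existence and uniqueness of $\tau_n\ge p/n$. As $a_*>0$, inequality (12) with an arbitrary fixed $s_0>0$ shows that $\omega_n(1)\to0$. Thus $\tau_n^{1+r}\le\omega_n(1)\to0$.

For the second part, note that
$$
\mathbb E\widetilde P_n(B)=P(B),\qquad V_n(B)\le\widetilde P_n(B),\qquad\operatorname{Var}\widetilde P_n(B)\le\mathbb EV_n^2(B)=\frac pn\int_B\frac{dP}a .
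$$
If $n\int_0^\alpha a_*\le p$, then $\omega_n(\alpha)=\alpha$ and the first two relations suffice.

Otherwise, by continuity, there is $x\in(0,1)$ such that $g=1\wedge(x/a_*)$ satisfies $n\int_0^\alpha a_*g^2=p$. Put $\mu=\int_0^\alpha g$, so that $\mu\le\omega_n(\alpha)$. From $a_*g\le x$ we get $p/n\le x\mu$. Since $g$ is the nonincreasing rearrangement of $1\wedge(x/a(Y))$ and $P(B)\le\alpha$,
$$
\int_B\Big(1\wedge\frac xa\Big)dP\le\mu .
$$
Split $B$ into $B_1=B\cap\{a\le x\}$ and $B_2=B\cap\{a>x\}$. Then
$$
P(B_1)\le\mu,\qquad\mathbb EV_n^2(B_2)\le\frac{p\mu}{nx}\le\mu^2 .
$$
The set $B_1$ contributes at most $2\mu$ to the mean absolute error and at most $\mu$ to $\mathbb EV_n(B)$. The set $B_2$ contributes at most $\mu$ to each. ∎

**Proof of Lemma 5.** We may let the estimator see $U$ for each recorded unit. The law of a recorded triple $(Y,T,U)$ is the same under both hypotheses, and its $U$-marginal has density $a_*/p$. Recording does not change the conditional law of $Z$ given this triple.

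The chi-square divergence for one recorded unit is therefore $p^{-1}\int a_*\chi\le1/(2n)$. For $n$ units it is at most $e^{1/2}-1$, so the total variation distance is at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$.

The events $\{|\widetilde\theta-\theta_k|<|\theta_1-\theta_0|/2\}$, $k=0,1$, are disjoint. Their probabilities under the respective hypotheses thus sum to at most $3/2$, and the result follows. ∎
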